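# Revisiting Equality Separation: the Quadratic Feature Map Cannot Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

An equality separator labels a point of $\mathbb R^n$ by whether it lies on a hyperplane. Lau et al. (2024) proposed this rule to fit `XOR` and to detect anomalies with $n+1$ parameters and no feature map. We determine how many features a halfspace needs to do the same work. The answer is exactly $\binom{n+2}{2}$, even when the features are arbitrary and are chosen after the finite dataset is known. The best earlier lower bound that we know of is the VC dimension, $2n+1$. Equivalently, the largest sign-rank of a matrix with support-rank $r$ and no zero row is exactly $r(r+1)/2$. The proof works on a grid over a number field and recovers real geometry from exact incidences alone. For detectors with a margin, a second and much shorter argument gives the same bound on explicit datasets.

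## 1 Introduction

**Linear classification with and without features.** There are two ways to fit `XOR` with one linear function. One adds the feature $x_1x_2$ and uses a halfspace. The other, proposed by Lau et al. (2024), keeps the input and asks whether $w\cdot x+b=0$. The first can always imitate the second, because $(w\cdot x+b)^2$ is linear in the monomials of degree at most two. This imitation uses about $n^2/2$ features.

Lau et al. measure the gain from equality separation by VC dimension and find a factor of two. That leaves open whether some better feature map, perhaps a learnt one, imitates every equality separator with $O(n)$ features. We show that it cannot:

> To imitate equality separation with halfspaces, no feature map saves even one coordinate over the quadratic one.

**Anomaly detection.** In their application, normal data lie near a hyperplane and anomalies lie away from it. The competing detectors place a halfspace or a ball on top of a feature extractor. Our bounds limit every such extractor, whatever its depth or activation function.

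**Contributions.**

- We prove that strict and $\epsilon$-error equality separators have dimension complexity exactly $\binom{n+2}{2}$ (Theorem 2.2).
- We deduce the exact worst-case sign-rank of a matrix of given support-rank (Corollary 2.3).
- We prove the lower bound for detectors with a margin on datasets of size $2^{O(n\log n)}$, even when their behavior near the edge of the margin is unconstrained (Theorem 3.1).

## 2 Equality separators as halfspaces: dimension complexity

Let $\mathcal H$ be the class of *strict equality separators* on $\mathbb R^n$: the rules $\mathbb 1(w\cdot x+b=0)$ and their negations. For $\epsilon>0$, let $\mathcal H_\epsilon$ consist of the rules $\mathbb 1(|w\cdot x+b|\le\epsilon)$ and their negations. Throughout,
$$N=\binom{n+2}{2}.$$

**Definition 2.1.** The *dimension complexity* $\operatorname{dc}(\mathcal F)$ is the least $d$ with the following property. For every finite $X\subset\mathbb R^n$ there is $u:X\to\mathbb R^d$ such that each $h\in\mathcal F$ has a vector $f$ with $f\cdot u(x)>0$ when $h(x)=1$ and $f\cdot u(x)<0$ when $h(x)=0$.

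For a single $X$, the least such $d$ is the *sign-rank* of the matrix $(h(x))$. Letting $u$ depend on $X$ makes lower bounds stronger.

### 2.1 Exact dimension

**Theorem 2.2.** *For all $n\ge1$ and $\epsilon>0$, $\operatorname{dc}(\mathcal H)=\operatorname{dc}(\mathcal H_\epsilon)=N$.*

For the upper bound, use the quadratic $(\epsilon+\eta)^2-(w\cdot x+b)^2$ with $\eta>0$ small. On a finite set, scaling up $(w,b)$ turns a strict separator into an $\epsilon$-error separator. It therefore remains to prove $\operatorname{dc}(\mathcal H)\ge N$, which we do in Appendix A.

The plane gives the intuition. Suppose that $u$ were smooth and that each line had a score $f\cdot u\ge0$ vanishing exactly on that line. The score of every line through $x$ has a minimum at $x$, so it annihilates $u(x)$ and its two partial derivatives. These scores must still tell apart the lines through $x$, which takes three more dimensions. The total is six.

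The difficulty is that Definition 2.1 supplies finitely many signs, with no zeros or derivatives. This freedom can matter. Squaring represents the rule "$s=t$ or $s'=t'$" with nine features. On a finite integer grid seven suffice, through
$$(\Lambda^{s-t}+\Lambda^{t-s})\bigl((s'-t')^2-\tfrac12\bigr)-C,\qquad \Lambda\gg C\gg1 .$$
Most of Appendix A rules out savings from such widely separated scales.

The *support-rank* of a Boolean matrix is the least rank of a real matrix with the same zero entries.

**Corollary 2.3.** *For every $r\ge1$, the largest sign-rank of a Boolean matrix with support-rank at most $r$ and no zero row is $r(r+1)/2$.*

*Proof.* If the support is that of $(a_i\cdot b_j)$, with $a_i\ne0$, then $\langle a_ia_i^T,\,b_jb_j^T-\eta I\rangle$ has the required signs for small $\eta>0$. Conversely, the non-incidence matrix of points and hyperplanes in $\mathbb R^{r-1}$ has support-rank at most $r$. Adding a hyperplane that misses all the points removes zero rows. Apply Theorem 2.2; the case $r=1$ is trivial. ∎

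### 2.2 Related works from sign-rank

Sign-rank comes from communication complexity (Paturi & Simon, 1986) and from learning with embeddings (Ben-David et al., 2002). Support-rank is also called nondeterministic rank (de Wolf, 2003) and equality rank (Hansen & Podolskii, 2010). Göös et al. (2025) use the squaring bound to show that $k$-Hamming distance has constant sign-rank. Corollary 2.3 shows that this conversion is optimal in general. Göös et al. (2026) prove lower bounds for integer point–line incidence in the different model of bounded-error communication.

Hatami et al. (2022) discuss the classical lower-bound methods and their limits. Here, VC dimension gives $2n+1$ (Lau et al., 2024). Monochromatic rectangles give only $O(n)$, since incidence matrices have such rectangles of density $2^{-O(n)}$ (Alon et al., 2005). Topological methods resolve gap problems (Hatami et al., 2023; Frick et al., 2026), and Bun & Juvekar (2026) show that unbounded-error communication is not closed under intersection. We know of no earlier superlinear bound on sign-rank in terms of support-rank.

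Our final dimension count has a continuous relative in the work of Labardini-Fragoso et al. (2012) on convex bodies with modular face lattices. Our passage from measurability to continuity adapts a device from functional equations (Járai, 2005).

## 3 Anomaly detection

Normal data are noisy, and a detector need not be specified near the edge of its margin. The next theorem allows for both facts and describes the hard dataset.

**Theorem 3.1.** *Let $0<\epsilon<\gamma=1/(4N)$. Let $X$ be a finite set that is $\epsilon/2$-dense in the ball of radius $\sqrt{8nN}$ about the origin, and let $\varphi:X\to\mathbb R^m$. Suppose that every unit vector $(w,b)$ has an affine function $h$ such that, for $x\in X$,*
$$|w\cdot x+b|\le\epsilon\ \Rightarrow\ h(\varphi(x))>0,\qquad |w\cdot x+b|\ge\gamma\ \Rightarrow\ h(\varphi(x))<0 .$$
*Then $m\ge N-1$.*

The proof is in Appendix B. The nonconstant monomials of degree at most two attain the bound. For $\epsilon=\gamma/2$, one can take a grid with $2^{O(n\log n)}$ points.

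**Significance of the method.** Earlier topological bounds use spheres of distributions that the class labels without error (Chornomaz et al., 2025; Frick et al., 2026). Passing to centerpoints lets us tolerate error below $1/(m+1)$, and so use a sphere of Gaussians of dimension $N-2$. Centerpoints and topology also meet in the center transversal theorem (Živaljević & Vrećica, 1990).

## 4 Applications

**Output layers.** Suppose that one feature extractor must support every equality separator on $\mathbb R^n$. A halfspace with a bias then needs $n(n+3)/2$ features. Balls in $\mathbb R^m$ have dimension complexity at most $m+2$, so an RBF or hypersphere output needs at least $N-2$. At $n=1024$, the embedding size in the image experiments of Lau et al., a halfspace needs $525{,}824$ features in the worst case.

**Communication.** Up to additive constants, unbounded-error cost is the logarithm of sign-rank (Paturi & Simon, 1986), and nondeterministic quantum cost is the logarithm of support-rank (de Wolf, 2003). By Corollary 2.3, the factor two in simulating the latter by the former is necessary.

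**Limitations/Extensions.** Our bounds concern exact representation of the whole class, and do not imply sample-complexity bounds. Appendix A uses an ultrapower and gives no estimate for the size of a hard strict configuration. Finding small ones remains open.

## 5 Conclusion

Equality separators have about twice the VC dimension of halfspaces, but halfspaces need quadratically many features to reproduce them. The quadratic map is exactly optimal, with or without a margin.

## Appendix contents

1. Appendix A proves Theorem 2.2. It sets up a large grid (A.1), turns signs into exact zeros over an ordered field (A.2–A.3), removes congruence information (A.4), shows that the field is $\mathbb R$ (A.5), and counts dimensions (A.6).
2. Appendix B proves Theorem 3.1 and can be read independently.

## A Proof of Theorem 2.2: dimension of strict equality separators

We must show that some finite point–hyperplane incidence matrix in $\mathbb R^n$ has sign-rank at least $N$.

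For $n=1$, take four points. In a two-dimensional representation, each of four directions would be cut off from the others by a half-plane. Every two consecutive angular gaps would then sum to more than $\pi$, which is impossible. From now on, $n\ge2$.

### A.1 A grid over a number field

We use three published results.

- **(F)** Given at least $d$ vectors in general position in $\mathbb R^d$, an invertible linear map followed by normalization makes them unit vectors whose outer products average to $I/d$ (Forster, 2002).
- **(S)** For finite $Y\subset\mathbb Z^m$ and $c>0$, every subset of density $c$ in a large enough cube contains $v+jY$ for some $v$ and some integer $j\ge1$ (Furstenberg & Katznelson, 1978).
- **(E)** For all $\alpha>0$ and $m$, there is $c>0$ with the following property. Let two finite subsets of $\mathbb R^m$ carry probability weights. If a polynomial of degree at most four is positive on an $\alpha$-fraction of pairs, then it is positive on a product of two subsets, each of weight at least $c$ (Fox et al., 2016). By Tarski's transfer principle, this holds over every real closed field.

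**The field.** Let $c_0$ be the constant in (E) for $\alpha=1/(16N^2)$ and $m=N^2$. Choose an odd prime $\ell$ with $\eta:=1/(\ell-1)<c_0^2$. Let $K=\mathbb Q(\cos(2\pi/\ell))$, with degree $D$ and ring of integers $\mathcal O$.

Every nonzero prime ideal of $\mathcal O$ has norm $\ell$ or norm congruent to $\pm1$ modulo $\ell$. Its norm is therefore at least $1/\eta$. Write $\mathbb K=K\otimes\mathbb R$, which is the product ring $\mathbb R^D$, and let $\widehat{\mathcal O}$ be the profinite completion of $\mathcal O$.

Let $d\le N$ be the largest sign-rank of a finite point–hyperplane configuration in $K^n$. Since $K\subset\mathbb R$, it suffices to prove $d\ge N$.

**The grid.** Work in a countably saturated ultrapower ${}^*\mathbb R$, with standard part $\operatorname{st}$. Fix an infinite integer $M$ and the open unit cube $Q\subset\mathbb K^n$. Put
$$X=\{x\in{}^*\mathcal O^n:x/M\in Q\},$$
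with its Loeb probability measure $\mu$ (Loeb, 1975). Every non-null measurable subset contains a non-null internal subset.

By transfer, there are internal families of unit vectors $u(x),f_H\in{}^*\mathbb R^d$ with
$$f_H\cdot u(x)<0\quad(x\in H),\qquad f_H\cdot u(x)>0\quad(x\notin H).$$
Perturbing and applying (F), we assume that the $u(x)$ are in general position and that $u(x)u(x)^T$ averages to $I/d$.

**Completed hyperplanes.** Let
$$\pi:X\to\Omega=Q\times\widehat{\mathcal O}^{\,n}$$
record $\operatorname{st}(x/M)$ and the residues of $x$ modulo all standard integers. It is defined almost everywhere and sends $\mu$ to Lebesgue measure times Haar measure. The *shadow* $\bar h$ of a bounded measurable function $h$ on $X$ is $\mathbb E[h\mid\pi]$, regarded as a function on $\Omega$.

For $w\in\mathcal O^n\setminus\{0\}$, let $P_w$ average over the hyperplanes $w\cdot x=t$ in $X$. For $\omega$ in the probability space $[-1,1]^{Dn}\times\widehat{\mathcal O}^{\,n}$, let $R_\omega$ average over the fibers of $p\mapsto\omega\cdot p$ in $\Omega$.

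We call these fibers *completed hyperplanes*. Each is a product $H_\infty\times\widehat H$ of a real and a profinite part. A random completed hyperplane has a random direction $\omega$ and passes through a random point of $\Omega$.

Measurable sets $B_1,\dots,B_m\subset X$ are *joined* if
$$\iint\prod_iR_\omega\overline{\mathbb 1_{B_i}}\;dp\,d\omega>0 .$$
Enlarging or repeating sets preserves this property. If joined sets are each covered by countably many pieces, then some choice of one piece from each is joined.

Let $W_L$ be the set of nonzero $w\in\mathcal O^n\cap[-L,L]^{Dn}$.

**Lemma A.1.**

(a) *For bounded measurable $h:X\to\mathbb R^m$ and continuous $\Phi$,*
$$\lim_{L\to\infty}\mathbb E_{w\in W_L}\int\Phi(P_wh)\,d\mu=\iint\Phi(R_\omega\bar h)\,dp\,d\omega .$$

(b) *For $\phi\in L^2(\widehat{\mathcal O}^{\,n})$, the average of $\phi$ over a random $\widehat H$ has variance at most $\eta\operatorname{Var}\phi$.*

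(c) *Two complementary non-null subsets of $X$ are joined.*

*Proof.* (a) The group $\{x\in\mathcal O^n:w\cdot x=0\}$ is a lattice in the real kernel of $w$ and is dense in the profinite kernel. Riemann sums give $P_w(\phi\circ\pi)=(R_w\phi)\circ\pi$ for continuous $\phi$, and hence for $\phi\in L^2$. Thus $P_w$ commutes with $\mathbb E[\,\cdot\mid\pi]$.

If $w,w'$ are not parallel, then $x\mapsto(t,t')=(w\cdot x,w'\cdot x)$ maps $\mathcal O^n$ onto a finite-index subgroup of $\mathcal O^2$. The density of $(t,t')$ therefore depends only on $\operatorname{st}(t/M)$, $\operatorname{st}(t'/M)$ and finitely many residues. Approximate this density by sums of products. It follows that a function of $w\cdot x$ with zero shadow is orthogonal to every function of $w'\cdot x$.

Bessel's inequality now gives $\sum\|P_w(h-\bar h\circ\pi)\|_2^2<\infty$, summed over parallel classes. Each class has density zero in $W_L$, so we may replace $h$ by its shadow.

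Finally, $(w/L,w)$ equidistributes in the space of directions. The map $\omega\mapsto R_\omega\bar h$ is $L^2$-continuous wherever $\omega$ is nonzero at every real place and every prime. To see this, first take $\bar h$ continuous and dependent on finitely many residues, and then approximate. This proves (a).

(b) Averaging over $\widehat H$ keeps the characters that are trivial on $\ker\omega$ and kills the others. A nontrivial character has, at some prime $\mathfrak p$, the form $x\mapsto\psi(c\cdot x)$ with $c$ primitive and $\psi$ nontrivial. It survives only if the primitive part of $\omega$ is proportional to $c$ modulo $\mathfrak p$. This has probability $1/|\mathbb P^{n-1}(\mathcal O/\mathfrak p)|\le\eta$.

(c) Otherwise, let $\phi$ be the shadow of one of the sets. Then $R_\omega\phi\in\{0,1\}$ almost everywhere, which forces $\phi=R_\omega\phi$ for almost every $\omega$. By (b), $\phi$ depends only on the real coordinate. The real kernels of two generic directions span $\mathbb K^n$, so $\phi$ is constant on $Q$. It equals $0$ or $1$, a contradiction. ∎

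### A.2 Separated scales

Let $\mathcal T$ be the set of positive infinite $T$ for which there are a unit vector $g$ and a standard integer $q\ge1$ with $|g\cdot u|\le e^{-T/q}$ on a non-null set. It is closed under addition. This subsection treats the case $\mathcal T\ne\emptyset$.

Fix $T\in\mathcal T$. For a non-null internal set $B$, define the norm
$$\|f\|_B=\max\Bigl(e^{-T}|f|,\ \max_{x\in B}|f\cdot u(x)|\Bigr).$$
For real $\varepsilon>0$, call $f\ne0$ *visible* on $B$ if $\|f\|_B\ge e^{-(1-\varepsilon)T}|f|$. Call $B$ *$\varepsilon$-homogeneous* if every visible $f$ satisfies
$$|f\cdot u(x)|\ge e^{-\varepsilon T}\|f\|_B\quad\text{for almost every }x\in B .$$
This property persists when $\varepsilon$ increases.

**Lemma A.2.** *Up to a null set, every measurable set is a countable disjoint union of $\varepsilon$-homogeneous sets.*

*Proof.* Suppose that $f$ violates homogeneity on $B$. Pass to the non-null internal subset where $|f\cdot u|<e^{-\varepsilon T}\|f\|_B$. The new unit ball contains the old one and the points $\pm e^{\varepsilon T}f/\|f\|_B$. Its volume is therefore larger by a factor of at least $e^{\varepsilon T}/d$.

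All these volumes lie within a factor $e^{dT}$ of one another. So the process stops after finitely many steps. Thus every non-null set contains a homogeneous set, and exhaustion finishes the proof. ∎

The next lemma is the only place where the minimality of the representation is used.

**Lemma A.3.** *Let $B_1,\dots,B_m$ be joined $\varepsilon$-homogeneous sets, and let $\rho_1,\dots,\rho_m$ be internal norms. There is a unit vector $f$ such that, whenever $f$ is visible on $B_i$,*
$$\rho_i(f)\ge e^{-3\varepsilon T}\|f\|_{B_i}\max_{g\ne0}\frac{\rho_i(g)}{\|g\|_{B_i}} .$$

*Proof.* Suppose not. Then every hyperplane $H$ is *bad* for some $i$, meaning that $f_H$ is visible on $B_i$ and violates the inequality. By Lemma A.1(a), there is one index $i$ such that the sets
$$A_w=\{x\in B_i:\text{the hyperplane through $x$ with normal $w$ is bad for }i\}$$
have average measure at least a real $c>0$ over $W_L$, for arbitrarily large $L$. Write $B=B_i$ and $\rho=\rho_i$.

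Fix a configuration over $K$ of sign-rank $d$. Add a hyperplane $H_0$ missing all its points. Then add auxiliary points so that every hyperplane contains a point. We will find a copy whose points lie in $B$ and whose hyperplanes are all bad.

*Choosing directions.* After a linear change of coordinates, the normals are $(a_j,1)$ with $a_j\in\mathcal O^{n-1}$. A non-null set of $x$ belongs to $A_w$ for at least a $c/2$ fraction of $w\in W_L$. Discard the normals whose last coordinate is zero, and apply (S) for each such $x$.

There are only finitely many possible outcomes. Hence there are normals
$$w_j=(a+ma_j,\ b),\qquad m\ge1,\quad b\ne0,$$
for which $A=\bigcap_jA_{w_j}$ is non-null. These normals are an invertible linear image of the original ones. So the configuration has a copy with normals $w_j$ and points $y_1,\dots,y_s\in\mathcal O^n$.

*Choosing points.* For some real $c'>0$, at least $c'M^{D(n+1)}$ pairs $(x,\lambda)\in X\times{}^*\mathcal O$ have all points $x+\lambda y_i$ in $A$. This follows by the averaging argument of Varnavides (1959). Take a large standard $J$, a uniform $x$, and a uniform $\lambda$ in a box whose side is a small real multiple of $M$. With probability bounded below, the set
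$$\Bigl\{v\in[J]^s:x+\lambda\sum_iv_iy_i\in A\Bigr\}$$
has density at least $\mu(A)/4$. By (S), it contains $v,v+je_1,\dots,v+je_s$. Fix the most frequent $(v,j)$ and replace $(x,\lambda)$ by $(x+\lambda\sum_i v_iy_i,j\lambda)$.

Consider a non-incident pair of the configuration. The position of its point and the offset of its hyperplane determine $(x,\lambda)$. There are $O(M^D)$ offsets. For each bad hyperplane, the homogeneity inequality fails at only $o(M^{Dn})$ points. We can therefore choose a copy with $\lambda\ne0$ in which that inequality holds at every non-incident pair.

*Dropping a dimension.* Choose $g$ maximizing $\rho(g)$ subject to $\|g\|_B=1$. By duality, there is $\xi$ with $g\cdot\xi=1$ and $|f\cdot\xi|\le\rho(f)/\rho(g)$ for all $f$.

Rescale the vectors $f_j$ of our copy so that $\|f_j\|_B=1$, and put $f_j'=f_j-(f_j\cdot\xi)g\in\xi^\perp$. Badness gives $\|f_j-f_j'\|_B<e^{-3\varepsilon T}$. Thus $f_j'\cdot u<e^{-3\varepsilon T}$ at incidences, and $e^{-\varepsilon T}/2\le f_j'\cdot u\le2$ at non-incidences.

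The vectors
$$f_j'-\tfrac18e^{-\varepsilon T}f_0'\in\xi^\perp$$
therefore have the correct signs on all the original points. By transfer, the configuration has sign-rank at most $d-1$, a contradiction. ∎

**Lemma A.4.** *For every $T\in\mathcal T$, there is a countable family $\mathcal B_T$ covering almost all of $X$ with the following property. For any finitely many joined members, some unit vector $f$ has $|f\cdot u|\le e^{-T}$ on all of them.*

*Proof.* Let $g_0,q$ witness $T\in\mathcal T$. Put
$$v(y)=\operatorname{st}(-\log|y|/T),\qquad s(B)=\min_{|g|=1}\|g\|_B,$$
$$\theta(B)=v(s(B)),\qquad \beta(B)=v(\|g_0\|_B).$$
Both $\theta$ and $\beta$ lie in $[0,1]$ and increase when $B$ shrinks.

When we include the Euclidean norm for $B$ in Lemma A.3, the resulting $f$ satisfies
$$s(B)\le\|f\|_B\le e^{3\varepsilon T}s(B).\tag{1}$$
This also holds if $f$ is not visible, because $s(B)\ge e^{-T}$.

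Let $B,B'$ be joined and $\varepsilon$-homogeneous, with $\theta(B)<1-\varepsilon$. Every nonzero vector is visible on $B$. Apply Lemma A.3 with the Euclidean norm for both sets and also with $\|\cdot\|_{B'}$ for $B$. We obtain
$$1\le\max_{g\ne0}\frac{\|g\|_{B'}}{\|g\|_B}\le e^{6\varepsilon T}\frac{s(B')}{s(B)} .$$
For the left inequality, take $g=u(x)$ with $x\in B'$.

Thus $\theta(B')\le\theta(B)+6\varepsilon$, which is trivially true when $\theta(B)\ge1-\varepsilon$. By symmetry,
$$|\theta(B)-\theta(B')|\le6\varepsilon .\tag{2}$$
If both values are below $1-\varepsilon$, we also get $|\beta(B)-\beta(B')|\le12\varepsilon$.

Take nested partitions from Lemma A.2 with $\varepsilon=1/m$. Let $\theta_m(x),\beta_m(x)$ be the values on the part containing $x$, and let $\theta,\beta$ be their increasing limits.

The function $\theta$ is almost everywhere constant. Otherwise, Lemma A.1(c) joins some $\{\theta\le c\}$ to its complement, and hence to $\{\theta_m>c+\delta\}$ for some $m$ and $\delta>0$. Every later partition then has two joined parts whose values differ by at least $\delta$, contradicting (2).

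If this constant were below $1$, the same argument would make $\beta$ constant. But the normalization (F) gives $|g_0\cdot u|\ge(2d)^{-1/2}$ on a non-null set, and there $\beta=0$. Homogeneity gives $\beta\ge1/q$ almost everywhere on the non-null set where $|g_0\cdot u|\le e^{-T/q}$. Hence $\theta=1$ almost everywhere.

The parts with $m\ge10$ and $\theta(B)>9/10$ therefore cover almost all of $X$. For joined parts of this kind, (1) with $\varepsilon=1/10$ gives $|f\cdot u|\le e^{-T/2}$. Apply this result at level $2T$. ∎

### A.3 Exact zeros

We topologize subspaces over a real closed field through their orthogonal projections.

Suppose that a measurable map $\kappa$ assigns each $x\in X$ a *mark* in a space $\mathcal K$. Write $\nu_{p,\hat x}$ for the conditional law of the mark given $\pi(x)=(p,\hat x)$. Write $\nu_H$ for the average of these laws over a completed hyperplane $H$.

**Lemma A.5.** *There are a metrizable real closed field $k$, a map $\tilde u:X\to k^d$, and marks in a countable disjoint union $\mathcal K$ of compact metric spaces. Each mark continuously determines a subspace $E(\kappa)\subset k^d$, and the following hold.*

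(i) *Almost everywhere, $\tilde u(x)\in E(\kappa(x))$. Each proper subspace of $k^d$ contains $\tilde u(x)$ only on a null set.*

(ii) *For almost every completed hyperplane $H$, a nonzero vector $f(H)$ annihilates $E(\kappa)$ for $\nu_H$-almost every $\kappa$. The map $f$ is measurable and has σ-compact range.*

(iii) *Either $k$ is totally disconnected, or $k=\mathbb R$, $\kappa=\tilde u$, $E(\kappa)=\mathbb R\kappa$, and every $f(H)$ is nonnegative on $\mathcal K$.*

*Proof.* **Case 1: $\mathcal T=\emptyset$.** Put $\tilde u=\operatorname{st}u$, and let $\mathcal K$ be the support of its law. If $g\cdot u$ were infinitesimal on a non-null set for a unit $g$, its maximum modulus on a non-null internal subset would be infinitesimal. This would make $\mathcal T$ nonempty, so (i) holds.

Each hyperplane in $X$ is null, so $\operatorname{st}f_H$ is nonnegative on $\mathcal K$. Consequently $P_w\tilde u$ lies almost everywhere in the closed set
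$$Z=\{\xi:f\cdot\xi\le0\text{ for some unit $f$ that is nonnegative on }\mathcal K\}.$$
Apply Lemma A.1(a) with $\Phi=\operatorname{dist}(\cdot,Z)$. The barycenter of $\nu_H$ lies in $Z$ for almost every $H$. A measurable choice of the corresponding $f$ gives (ii) and (iii).

**Case 2: $\mathcal T\ne\emptyset$.** Let $\delta_j$ be the minimum of $\max_B|g\cdot u|$ over unit $g$ and internal $B$ with $|B|\ge|X|/j$. General position makes $\delta_j$ positive, and it is infinitesimal for large $j$. For these $j$, the numbers $T_j=j\log(1/\delta_j)$ form an increasing cofinal sequence in $\mathcal T$.

Let $k$ be the residue field
$$\{y:|y|\le e^{T_j}\text{ for some }j\}\ \big/\ \{y:|y|\le e^{-T_j}\text{ for all }j\}.$$
It is a non-Archimedean real closed field, hence totally disconnected. It is metrizable because the positive elements $e^{-T_j}$ tend to zero. Let $\tilde u$ be the residue of $u$. The definition of $\delta_j$ gives the second assertion of (i).

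By exhaustion, it suffices to construct marks on a non-null part of any given non-null set. Call a set *$(r,T)$-flat* if on it $u$ stays within $e^{-T}$ of one $r$-dimensional subspace. Choose the least $r$ for which a non-null subset can, for every $j$, be covered almost everywhere by countably many $(r,T_j)$-flat sets. Then $1\le r\le d$.

By minimality, we can shrink to a non-null set $A$ having no non-null $(r-1,S)$-flat subset, for some $S\in\mathcal T$. After discarding a small measure, $A$ has nested finite partitions into non-null $(r,T_j)$-flat parts. We arrange that each part at level $j$ lies in a member of $\mathcal B_{T_j}$. Let $\Pi_B$ project onto the subspace of a part $B$.

For large $j$, if a unit $f$ has $|f\cdot u|\le e^{-T_j}$ on a non-null subset of a level-$j$ part $B$, then
$$|\Pi_Bf|\le4e^{S-T_j}.\tag{3}$$
Indeed, $|\Pi_Bf\cdot u|\le2e^{-T_j}$ on that subset. If (3) failed, $u$ would stay within $e^{-S}$ of $\operatorname{range}\Pi_B\cap(\Pi_Bf)^\perp$, contrary to the choice of $A$.

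For a later part $B'\subset B$, apply (3) to vectors orthogonal to $\operatorname{range}\Pi_{B'}$. Since the ranks agree, $\|\Pi_B-\Pi_{B'}\|\le4e^{S-T_j}$.

Let the marks be the infinite nested sequences of parts. They form a compact metric space. By saturation, the projections along each sequence have a limit over $k$. Its range $E(\kappa)$ depends continuously on $\kappa$ and satisfies (i).

For almost every $H$, any finitely many parts with positive $\nu_H$-mass are joined, because there are only countably many collections to consider. Take $d$ unit vectors from subspaces $E(\kappa)$ with $\kappa\in\operatorname{supp}\nu_H$. By Lemma A.4 and (3), their determinant is $O(e^{S-T_j})$ for all large $j$, where $S$ is the largest of the finitely many constants involved. So the determinant is zero in $k$.

These subspaces therefore span a proper subspace. Let $f(H)$ be the first nonzero column of the projection onto its orthogonal complement. This span is almost surely that of an independent sequence of marks drawn from $\nu_H$, which gives measurability. Spans of $d$ marks form a σ-compact family. ∎

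### A.4 Removing congruences

For $p\in Q$, let $\nu_p$ be the average of $\nu_{p,\hat x}$ over $\hat x$. Define
$$E^*(p)=\bigcap\Bigl\{V\subset k^d\text{ a subspace}:\ \nu_p\bigl(E(\kappa)\subset V\bigr)\ge1-\tfrac1{4d}\Bigr\}.$$
At most $d$ subspaces are needed in this intersection, so
$$\nu_p\bigl(E(\kappa)\subset E^*(p)\bigr)\ge\tfrac34.\tag{4}$$

The map $E^*$ is measurable and has separable range. Indeed, one may almost surely restrict $V$ to finite spans from an independent sequence of marks with law $\nu_p$.

**Lemma A.6.** *For almost every real hyperplane $H_\infty$, there is $\widehat H$ such that $f(H_\infty\times\widehat H)$ annihilates $E^*(p)$ for almost every $p\in H_\infty$.*

*Proof.* Fix a typical pair $p\in H_\infty$ and abbreviate $f(H_\infty\times\widehat H)$ to $f(\widehat H)$. Draw $\kappa\sim\nu_p$ and $\widehat H$ independently. We claim that
$$\Pr\bigl[f(\widehat H)\not\perp E(\kappa)\bigr]\le\frac1{8d^2}.\tag{5}$$

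Suppose otherwise, and let $\Pi_\kappa$ project onto $E(\kappa)$. Restrict $\Pi_\kappa$ and $f(\widehat H)$ to compact sets of large measure. For some positive $\delta\in k$, the pairs in these sets with $|\Pi_\kappa f(\widehat H)|>\delta$ have measure above $1/(16d^2)$.

Partition the compact sets into finitely many pieces so that this quantity varies by less than $\delta/4$ on each product of pieces. Apply (E) to representatives and to the polynomial $|\Pi f|^2-\delta^2/4$. We obtain a set $U$ of marks and a set $V$ of profinite hyperplanes, each of measure at least $c_0$, with $f(\widehat H)\not\perp E(\kappa)$ throughout $U\times V$.

Put $\phi(\hat x)=\nu_{p,\hat x}(U)$. By Lemma A.5(ii) and Fubini's theorem, $\phi$ has average zero on almost every $\widehat H\in V$. But $0\le\phi\le1$ and $\mathbb E\phi\ge c_0$. Lemma A.1(b) and Chebyshev's inequality bound the measure of $V$ by $\eta/c_0<c_0$. This contradiction proves (5).

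By Markov's inequality, $f(\widehat H)$ annihilates $E^*(p)$ for all but a $1/(2d)$ fraction of $\widehat H$. Choose $d$ typical points whose subspaces span the essential span of $E^*$ on $H_\infty$. Some $\widehat H$ works for all of them. ∎

### A.5 The field is real

**Lemma A.7.** *The field $k$ is not totally disconnected.*

*Proof.* Extend $E^*$ by zero outside $Q$. Draw independent standard Gaussians $h\in\mathbb K^n$ and $\lambda_1,\dots,\lambda_d\in\mathbb K$. For every $p\in Q$, let $\mathcal S(p)$ be the support of the law of
$$\bigl(E^*(p+\lambda_1h),\dots,E^*(p+\lambda_dh)\bigr).$$
Each $\lambda_ih$ has a density, and translation is continuous in measure. Therefore any open set meeting $\mathcal S(p)$ also meets $\mathcal S(p')$ for all $p'$ near $p$.

Let $r$ be the largest dimension spanned by a tuple in any $\mathcal S(p)$. Rank is lower semicontinuous, so $r$ is attained with positive probability on an open set of $p$. A generic line lies in a generic hyperplane. Hence Lemma A.6 gives $r<d$.

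Let $G(p)$ be the intersection of all $r$-dimensional spans of tuples in $\mathcal S(p)$, with $G(p)=k^d$ if there are none. Generic collinear tuples of any length span at most $r$ dimensions, since otherwise $r+1\le d$ of their members would span more. Adding $p$ itself to the tuple shows that
$$E^*(p)\subset G(p)\quad\text{for almost every }p.$$

Choose $p_0$ minimizing $\dim G$. Then $G(p_0)=F_1\cap\dots\cap F_m$ is proper, where each $F_i$ is an $r$-dimensional span as above. For $p$ near $p_0$, there are such spans $F_i'$ near $F_i$. We have $G(p)\subset\bigcap F_i'$, and the latter has dimension at most $\dim G(p_0)$. Minimality forces equality.

Intersections vary continuously when their dimension is constant. So $G$ is continuous on the nonempty open set where its dimension is minimal.

If $k$ were totally disconnected, $G$ would be constant on a ball. By (4), one proper subspace would contain $\tilde u(x)$ on a non-null set. This contradicts Lemma A.5(i). ∎

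We are therefore in the real case of Lemma A.5. Define
$$u^*(p)=\int_{\kappa\in E^*(p)}\kappa\,d\nu_p(\kappa).$$
A nonzero vector that is nonnegative on $\mathcal K$ is positive on almost every mark, by Lemma A.5(i). By (4), it is positive on $u^*(p)$ for almost every $p$.

Lemma A.6 thus supplies, for almost every real hyperplane, a score that is positive almost everywhere on $Q$ and zero almost everywhere on that hyperplane. We choose these scores measurably. The next lemma finishes the proof.

### A.6 Counting dimensions

Write points of $\mathbb K^n$ as $x=(z,s)$. Let $y=(a,t)\in\mathbb K^n$ denote the hyperplane $s=a\cdot z+t$. Incident pairs are parametrized by $(x,a)$.

**Lemma A.8.** *Let $n\ge1$, and let open sets $U,V\subset\mathbb K^n$ contain an incident pair. Let $u:U\to\mathbb R^d$ and $f:V\to\mathbb R^d$ be measurable. Suppose that $f(y)\cdot u(x)$ is positive for almost every pair and zero for almost every incident pair. Then $d\ge\binom{n+2}{2}$.*

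*Proof.* Shrink $U$ to a box, and choose a box of slopes such that every hyperplane meeting $U$ with one of these slopes belongs to $V$. Let $\mathcal N(x)$ be the space of vectors annihilated by the scores of almost all such hyperplanes through $x$. We will show that
$$\dim\mathcal N(x)\ge n+1\quad\text{for almost every }x.\tag{6}$$

Fix a typical independent sequence of slopes $a_1,a_2,\dots$, and put $f_j(x)=f(a_j,s-a_j\cdot z)$. Then $\mathcal N(x)=\bigcap_jf_j(x)^\perp$ almost everywhere. The hypotheses hold for each fixed slope $a_j$. Any $n$ of the normals are independent in each factor of $\mathbb K=\mathbb R^D$.

*Local spans.* A finite measure on $\mathbb R^d$ splits into countably many pieces, each carried by a subspace and giving zero mass to its proper subspaces. To construct them, remove subspaces of positive mass in increasing order of dimension.

Apply this to the law of $u$ on each hyperplane of slope $a_j$. Let $F_j(x)$ be the subspace of the piece containing $u(x)$, and let $\Pi_j(x)$ be its orthogonal projection. These maps are measurable, and almost everywhere
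$$u(x)\in F_j(x)\subset f_j(x)^\perp.$$
Put $F(x)=\bigcap_jF_j(x)$.

*Claim.* For every set $I$ of $n-1$ indices and almost every $x$, there is
$$v\in\Bigl(\mathcal N(x)\cap\bigcap_{j\in I}F_j(x)\Bigr)\setminus F(x).$$

Choose $h$ generating the line parallel to the hyperplanes indexed by $I$. Let $x'=x+\tau h$, where $\tau\to0$ along a generic sequence in $\mathbb K$. Primes will denote evaluation at $x'$. For almost every $x$, both $f_j\cdot u'$ and $f_j'\cdot u$ are zero for $j\in I$ and positive for $j\notin I$.

Translation is continuous in measure. After passing to a subsequence, we therefore have $u'\to u$, $f_j'\to f_j$ and $\Pi_j'\to\Pi_j$ almost everywhere, for every $j$. For $j\in I$ we may also assume that eventually $\Pi_j'=\Pi_j$, because $\Pi_j$ takes countably many values on each hyperplane.

Put $\Delta_j=\Pi_j'-\Pi_j$. We need the estimate
$$\lim_{c\downarrow0}\ \limsup_{\tau\to0}\ \operatorname{meas}\{x:|\Delta_ju|<c\|\Delta_j\|\}=0.\tag{7}$$
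Condition on the hyperplane through $x$, which also fixes the parallel one through $x'$. At an arbitrarily small cost in measure, keep only a bounded number of pieces on each. For every pair of pieces of equal dimension, $(I-\Pi_j')\Pi_j$ is a fixed map of norm $\|\Delta_j\|$. The law of $u$ on its piece gives zero mass to every proper subspace. Compactness of the set of norm-one maps and dominated convergence now give (7).

For a typical $x$, choose $J$ so that the first $J$ indices determine both $\mathcal N(x)$ and $F(x)$, and include $I$ and one other index. Let $\delta=\max_{j\le J}\|\Delta_j\|$. Strict positivity for the other index gives $\delta>0$.

By (7) and Fatou's lemma, along a further subsequence
$$\Delta_ju/\delta\to b_j\qquad(j\le J),$$
with the $b_j$ not all zero. Since $u'\to u$, we have
$$\frac{(I-\Pi_j)u'}{\delta}=\frac{\Delta_ju'}{\delta}\to b_j,\qquad \frac{(I-\Pi_j')u}{\delta}=-\frac{\Delta_ju}{\delta}\to-b_j .$$
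The image of a linear map is closed, so some $v$ satisfies $(I-\Pi_j)v=b_j$ for all $j\le J$. This vector lies outside $F(x)$, and lies in $F_j(x)$ for $j\in I$.

The inequalities $f_j\cdot u'\ge0$ and $f_j'\cdot u\ge0$ give $f_j\cdot b_j\ge0$ and $f_j\cdot b_j\le0$, respectively. Hence $f_j\cdot v=0$ for all $j\le J$, which proves the claim.

*Proof of (6).* Apply the claim, and pick $j_1$ with $v\notin F_{j_1}$. Apply it again with $j_1\in I$, and pick $j_2$ in the same way. Continuing gives
$$\mathcal N\supsetneq\mathcal N\cap F_{j_1}\supsetneq\dots\supsetneq\mathcal N\cap F_{j_1}\cap\dots\cap F_{j_n}\ni u(x)\ne0 .$$

*Induction on $n$.* For $n=1$, the proper subspace $\mathcal N(x)$ has dimension at least two, so $d\ge3$.

For $n\ge2$, fix a typical $x_0$ and a typical small $\lambda\in\mathbb K$. Restrict to hyperplanes through $x_0$ and to points $x_0+\lambda(z',1,s')$ with $z'\in\mathbb K^{n-2}$. Writing $a=(a',t')$, incidence becomes $s'=a'\cdot z'+t'$.

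By Fubini's theorem, the hypotheses hold in dimension $n-1$. Almost all the remaining score vectors lie in $\mathcal N(x_0)^\perp$. Therefore
$$d\ge(n+1)+\binom{n+1}{2}=\binom{n+2}{2}.\qquad∎$$

Applying Lemma A.8 to $u^*$ proves Theorem 2.2.

## B Proof of Theorem 3.1: detectors with a margin

We use two classical theorems. Every probability distribution on $\mathbb R^m$ has a *centerpoint*: each closed halfspace containing it has mass at least $1/(m+1)$ (Rado, 1946). By the Borsuk–Ulam theorem, every continuous map $S^r\to\mathbb R^m$ with $m\le r$ identifies an antipodal pair.

Suppose that $m\le N-2$.

**A sphere of Gaussians.** Let $\mathbb S$ consist of the symmetric $(n+1)\times(n+1)$ matrices with operator norm one and last diagonal entry zero. It is a sphere of dimension $N-2$.

For $Z\in\mathbb S$, the matrix $I+Z$ is positive semidefinite and has last diagonal entry one. It is therefore the second-moment matrix of $(x_Z,1)$ for a possibly degenerate Gaussian $x_Z$. Realize all the $x_Z$ from one standard Gaussian, using their means and the square roots of their covariances. Then $Z\mapsto x_Z$ is continuous in $L^2$.

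By compactness, there is $\delta>0$ such that
$$\|Z'-Z\|<\delta\ \Longrightarrow\ \Pr\bigl[|x_{Z'}-x_Z|>\epsilon/2\bigr]\le\frac1{4N}.$$
Let $[x]$ be a nearest point of $X$ to $x$. Since $\mathbb E|x_Z|^2\le2n$, rounding moves $x_Z$ by more than $\epsilon/2$ with probability at most $1/(4N)$. Let $c(Z)$ be a centerpoint of the law of $\varphi([x_Z])$.

**Separating antipodes.** Fix $Z$. After possibly exchanging $Z$ and $-Z$, it has a unit eigenvector $(w,b)$ with eigenvalue one. Let $h$ be the corresponding affine function, and put $\ell(x)=w\cdot x+b$. Then
$$\ell(x_{-Z})=0\ \text{almost surely},\qquad \mathbb E\,\ell(x_Z)^2=2 .$$

A real Gaussian with second moment two has variance at least one or mean of modulus at least one. In either case, it gives mass at most $t$ to $[-t,t]$ for $t\le1/2$.

Let $\|Z'-Z\|<\delta$. The estimates above give
$$\Pr\bigl[h(\varphi([x_{-Z'}]))\le0\bigr]\le\frac1{2N},\qquad \Pr\bigl[h(\varphi([x_{Z'}]))\ge0\bigr]\le\frac1{2N}+\gamma+\epsilon<\frac1N .$$
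Both probabilities are below $1/(m+1)$. Hence
$$h(c(-Z'))>0>h(c(Z')).\tag{8}$$

**The contradiction.** Cover $\mathbb S$ by finitely many $\delta$-balls with centers $Z_i$, and take a subordinate partition of unity $\psi_i$. The map
$$\tilde c(Z)=\sum_i\psi_i(Z)\,c(Z_i)$$
is continuous. Since $h$ is affine, (8) gives $h(\tilde c(-Z))>0>h(\tilde c(Z))$. Thus $\tilde c$ identifies no antipodal pair, contradicting the Borsuk–Ulam theorem. Therefore $m\ge N-1$. ∎
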